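\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Gaussian ISI Channels with Regular Interval Uncertainty: Capacity to Within a Constant and a Doubly Exponential Threshold for Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian intersymbol interference (ISI) channels in which every tap moves inside a known interval according to an unknown law. The channel is assumed to be \emph{regular}: the taps whose intervals exclude zero span a finite core with comparable positive radii, and the radii in the two possibly infinite tails obey a regular decay condition. For such channels, an explicit formula gives the capacity to within an additive constant at every input power $P$. The constant depends only on the length of the core and on one regularity parameter. The formula decides when the capacity of a regular channel saturates. It is bounded in $P$ if and only if one tail decays at most exponentially or both tails decay at most \emph{doubly} exponentially. The formula also covers every finite-memory channel with positive radii and at least one interval that excludes zero. There the capacity grows like $\frac{1}{1+\ell}\log\log P$, where $\ell$ is the smaller of the numbers of leading and trailing taps whose intervals contain zero. Independent uniform taps are therefore not the worst case, and can give an unbounded capacity on a channel whose worst-case capacity is bounded. The converse uses a tap law under which the logarithms of the outer taps are spread over geometrically growing ranges.
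\end{abstract}

\section{Introduction}
\subsection{Summary of prior art}
When the taps of a Gaussian ISI channel are fixed and known, water-filling gives the capacity \cite{HM}. Moshksar \cite{Mok} asked how much of this capacity survives if the $i^{th}$ tap is only known to stay in an interval $[c_i-r_i,c_i+r_i]$. For finite memory and small radii, he obtained a rate with Gaussian codebooks that stops growing at a power inversely proportional to $\sum_i r_i^2$. He also proved a partial converse for independent uniform taps, which he called the worst-case scenario. That converse shows saturation for codes whose symbols all have size at least a fixed multiple of $\sqrt P$. Whether the capacity itself saturates was left open.

More is known for fading with a known law. The optimal input for memoryless Rayleigh fading is discrete \cite{ATS}. Gaussian inputs yield bounded rates under imperfect knowledge of the fading \cite{LS}, although the capacity of flat fading with finite entropy rate grows like $\log\log P$ \cite{LM}. The work closest to ours is by Koch and Lapidoth \cite{KL}, who treat causal multipath channels with independent paths. They show that the capacity is bounded if the ratio of consecutive path variances stays away from zero, and unbounded if the variances decay faster than exponentially. For finitely many paths, they show that the coefficient of $\log\log P$, called the pre-loglog, is always one. The same exponential threshold occurs in channels that heat up \cite{KLS}.

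A channel with an unknown tap law is an arbitrarily varying channel in the sense of \cite{BBT}. The Gaussian results in \cite{CN,PS,HK} concern an additive jammer. They do not apply here, since our state multiplies the input.

\subsection{Summary of contributions}
We address the following question:

\textit{If nothing is known about the taps except their intervals, what is the capacity as a function of the power, and when does it saturate?}

We answer it, up to an additive constant, for the regular channels of Definition~\ref{def:reg}. This class includes every channel of \cite{Mok} that has positive radii and at least one interval excluding zero. The radii need not be small. The class also allows infinitely many uncertain precursors and postcursors. The results are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives the capacity of a regular channel to within a constant. For a fixed core length and regularity parameter, the gap is uniform in the power, in the scale of the radii, and in the length and decay profile of the tails. The lower bound holds even if the taps are chosen with knowledge of the codeword and the noise. The upper bound holds even if the tap law is memoryless and known to both ends.
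\item Corollary~\ref{cor:sat} is a necessary and sufficient condition for a regular channel to saturate. If both tails decay faster than exponentially, the threshold is doubly exponential decay. For instance, two tails with radii proportional to $e^{-m^2}$ at distance $m$ from the core force every coding scheme to saturate.
\item Corollary~\ref{cor:fin} gives the high-power capacity of a finite-memory channel in the class up to a bounded term. The pre-loglog is the reciprocal of an integer, and every positive integer occurs.
\item Proposition~\ref{prop:unif} shows that independent uniform taps can overstate the capacity by an unbounded factor.
\end{enumerate}

The codes use ramps of increasing amplitude, an idea due to Lapidoth \cite{Lap} and to Koch and Lapidoth \cite{KL}. We space the ramp symbols apart and run ramps in both directions. The main new ingredient is the tap law in the converse, together with its analysis.

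Section~II states the model and the theorem, and Section~III draws the consequences. Section~IV constructs the codes and Section~V proves the converse. Section~VI concludes. Several verifications are placed in the appendices.

\subsection{Notations}
Logarithms are natural, $x^+=\max\{x,0\}$, and $1\{\cdot\}$ is an indicator. Sequences are underlined. We write $H(\cdot)$ for entropy and $h(\cdot)$ for differential entropy, and we use $0\cdot\infty=0$. Unless stated otherwise, the constant in $O(\cdot)$ depends only on the parameters $k$ and $K$ introduced in Section~II.

\section{System model and summary of results}
The channel is
\begin{equation}\label{eq:model}
y_t=\sum_{i\in\mathbb Z}h_{t,i}x_{t-i}+z_t,\qquad t\in\mathbb Z,
\end{equation}
where the $z_t$ are independent standard Gaussian variables. A codeword occupies slots $1,\dots,n$, the input is zero elsewhere, and the receiver sees all outputs. A tap array is \emph{admissible} if $|h_{t,i}-c_i|\le r_i$ for all $t$ and $i$. The model of \cite{Mok} is the case of finitely many taps.

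The capacity $C^*=C^*(P)$ is the supremum of the rates at which a single sequence of codes, with $\sum_t\E[x_t^2]\le nP$, has vanishing average error probability for every random admissible array that is independent of the message and the noise. We bound it by two other capacities.
\begin{enumerate}[(i)]
\item $C_{\rm adv}$ is the capacity of deterministic codes with $x_t^2\le P$ under the maximal error criterion, when the admissible array may depend on the message and on the entire noise sequence.
\item $C_{\rm iid}$ is the infimum of the capacities of the channels in which the admissible rows $(h_{t,i})_{i\in\mathbb Z}$ are i.i.d.\ in $t$ with a law known to both ends. Here we use average power and average error, and we allow common randomness.
\end{enumerate}
Clearly $C_{\rm adv}\le C^*\le C_{\rm iid}$.

Call tap $i$ \emph{reliable} if $|c_i|>r_i$. If no tap is reliable, the zero array is admissible and $C^*=0$. We assume that the set of reliable taps is finite and nonempty. After a shift of the output, its first element is $0$ and its last element is some $k\ge0$. The indices $0,\dots,k$ form the \emph{core}. For $m\ge1$, the indices $-m$ and $k+m$ are the \emph{tail taps at distance $m$}. Their intervals contain zero.

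\begin{defn}\label{def:reg}
The channel is \emph{regular} with parameter $K\ge1$, scale $\eps\in(0,1]$ and profiles $\phi^-,\phi^+:\{1,2,\dots\}\to[0,\infty]$ if the following conditions hold. We write $\phi_{-m}=\phi^-(m)$, $\phi_{k+m}=\phi^+(m)$, and $\phi_i=0$ on the core.
\begin{enumerate}[(R1)]
\item On the core, $|c_i|\le K$ and $\eps/K\le r_i\le K\eps$. Also, $|c_i|-r_i\ge1/K$ for $i\in\{0,k\}$.
\item The sequences $\phi^-(m)/m$ and $\phi^+(m)/m$ are nondecreasing.
\item $\sum_{i\notin[0,k]}r_ie^{\phi_i}\le K\eps$.
\item Every tail tap $i$ at distance $m$ has $r_i\ge\eps e^{-K(m+\phi_i)}$. The same lower bound holds for $r_i-|c_i|$, with at most $K$ exceptional taps.
\end{enumerate}
\end{defn}

Thus $\phi_i$ measures $\log(\eps/r_i)$ up to a constant factor and a term linear in $m$. Given a core that satisfies (R1), each of the following tails is allowed on either side, for a suitable $K$.
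\begin{itemize}
\item A finite tail of $\ell\ge0$ taps with positive radii. Take $\phi(m)=0$ for $m\le\ell$ and $\phi(m)=\infty$ for $m>\ell$.
\item A tail centred at zero with radii $\eps e^{-\psi(m)}$, where $\psi(m)/m$ is positive and nondecreasing. Take $\phi=\psi/2$.
\item A tail centred at zero with radii $\eps m^{-\gamma}$, where $\gamma>1$. Take $\phi=0$.
\end{itemize}

For $P>0$ define
\begin{equation}
\lambda:=\log\frac1\eps,\qquad M:=\big(\log(\eps\sqrt P)\big)^+,\qquad g(v):=\frac{v}{\log((e+v)/\eps)},
\end{equation}
\begin{equation}
V^\pm:=\max_{m\ge1}\frac{\min\{\phi^\pm(m),M\}}{m},\qquad
Z:=\begin{cases}M&k=0\\ g(M)&k\ge1,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:S}
S_m:=\max\Big\{\min\{\phi^-(m),\phi^+(m),Z\},\ \min\{\phi^-(m),g(V^+)\},\ \min\{\phi^+(m),g(V^-)\}\Big\}.
\end{equation}
Finally, let
\begin{equation}\label{eq:G}
G:=\max_{m\ge1}\frac1m\log\frac{1+S_m}{\eps},\qquad \Gamma:=\min\Big\{\frac12\log(1+P),\,G\Big\}.
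\end{equation}

\begin{thm}\label{thm:main}
For every $k\ge0$ and $K\ge1$ there is a constant $\Delta_{k,K}$ such that every regular channel with core $\{0,\dots,k\}$ and parameter $K$ satisfies
\begin{equation}
\Gamma-\Delta_{k,K}\le C_{\rm adv}\le C^*\le C_{\rm iid}\le\Gamma+\Delta_{k,K}
\end{equation}
for all $P>0$.
\end{thm}
\begin{proof}
The lower bound is proved in Section~IV and the upper bound in Section~V.
\end{proof}

The formula describes a transmitter that uses one slot in every $m$. The logarithm of each symbol ranges over an interval of length about $1+S_m$, and the receiver resolves it to within about $\eps$. A larger $m$ wastes more slots, but allows larger differences in size between neighbouring symbols. The three terms of \eqref{eq:S} correspond to carrying data on both rising and falling ramps, on rising ramps only, and on falling ramps only.

\section{Exploring The Formula in Theorem~1}
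The function $g$ is increasing and unbounded, and $g(v)\le v$. Hence $S_m\le M$ and $\lambda\le G\le\lambda+M$. In particular, $\Gamma=G$ whenever $\eps^2P\ge1$. We begin with saturation.

\begin{coro}\label{cor:sat}
The capacity of a regular channel is bounded in $P$ if and only if, for some $\beta>1$, at least one of the following holds:
\begin{enumerate}[(a)]
\item $r_{-m}\ge\beta^{-m}$ for all $m\ge1$, or $r_{k+m}\ge\beta^{-m}$ for all $m\ge1$;
\item $\min\{r_{-m},r_{k+m}\}\ge\exp(-\beta^m)$ for all $m\ge1$.
\end{enumerate}
If (a) fails for every $\beta$, then
\begin{equation}\label{eq:level}
\lim_{P\to\infty}C^*(P)=\sup_{m\ge1}\frac1m\log\frac{1+\max\{\phi^-(m),\phi^+(m)\}}{\eps}+O(1),
\end{equation}
where both sides may be infinite.
\end{coro}
\begin{proof}
By (R3) and (R4), a tail tap at distance $m$ satisfies
\[
\phi_i-\log K\le\log(1/r_i)\le\lambda+K(m+\phi_i).
\]
Put $v^\pm=\lim_m\phi^\pm(m)/m$. Then (a) holds for some $\beta$ exactly when $\min\{v^-,v^+\}<\infty$. Likewise, (b) holds for some $\beta$ exactly when the supremum in \eqref{eq:level} is finite.

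As $P\to\infty$, we have $V^\pm\uparrow v^\pm$ and $Z\uparrow\infty$. If $v^+<\infty$, then $S_m\le mv^+$ for every $P$, so $G$ is bounded. The case $v^-<\infty$ is symmetric. If both limits are infinite, then $S_m\uparrow\max\{\phi^-(m),\phi^+(m)\}$, which gives \eqref{eq:level}.
\end{proof}

Condition (a) is the mechanism found in \cite{KL}. Condition (b) is a second mechanism, which needs uncertainty on both sides of the core. Under it, the capacity has the saturating shape that \cite{Mok} obtained as a lower bound.

\begin{coro}\label{cor:shape}
If a regular channel has $1+\phi^\pm(m)\le\beta^m$ for all $m\ge1$ and both signs, then for all $P>0$,
\begin{equation}
-O(1)\le C^*(P)-\frac12\log\frac{1+P}{1+\eps^2P}\le\log\beta+O(1).
\end{equation}
\end{coro}
\begin{proof}
We have $\lambda\le G\le\lambda+\log\beta$. Moreover, $\min\{\frac12\log(1+P),\lambda\}$ differs from $\frac12\log\frac{1+P}{1+\eps^2P}$ by at most $\frac12\log2$.
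\end{proof}

As an example, let both tails be centred at zero with radii $\eps\exp(-e^{m^\gamma})$, where $\gamma\ge1$. Then $S_m=\min\{\frac12e^{m^\gamma},Z\}$. For $\gamma=1$ the capacity is bounded. For $\gamma>1$ the best $m$ in \eqref{eq:G} is asymptotic to $(\log Z)^{1/\gamma}$, and so
\begin{equation}
C^*(P)\sim(\log\log P)^{1-1/\gamma}\qquad\text{as }P\to\infty.
\end{equation}

We turn to the finite-memory model of \cite{Mok}.

\begin{coro}\label{cor:fin}
Consider finitely many consecutive taps, all with positive radii, at least one of which is reliable. Let $\ell^-$ be the number of taps before the first reliable one, and $\ell^+$ the number after the last reliable one. Put $\ell=\min\{\ell^-,\ell^+\}$. As $P\to\infty$,
\begin{equation}
C^*(P)=\frac{1}{1+\ell}\big(\log\log P-\vartheta\log\log\log P\big)+O(1),
\end{equation}
where $\vartheta=0$ if exactly one tap is reliable and $\ell^-=\ell^+$, and $\vartheta=1$ otherwise. Here the $O(1)$ term depends on the channel.
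\end{coro}
\begin{proof}
The channel is regular with $\eps=1$, and $V^\pm=M/(1+\ell^\pm)$. We have $S_m=0$ for $m\le\ell$. If $k=0$ and $\ell^-=\ell^+$, then $S_{\ell+1}=M$. Otherwise $S_{\ell+1}$ is of exact order $M/\log M$. Since $S_m\le M$ for all $m$, the maximum in \eqref{eq:G} is attained at $m=\ell+1$ for large $P$.
\end{proof}

The running example of \cite{Mok} has centres $(1,0.5,0.5)$ and radii $0.001$. Its capacity is $\log\log P-\log\log\log P+O(1)$. With centres $(0,1,0)$ and the same radii, the capacity is only $\frac12\log\log P+O(1)$. The uniform law detects neither this loss nor the doubly exponential threshold.

\begin{proposition}\label{prop:unif}
Let the $h_{t,i}$ be independent and uniform on their intervals.
\begin{enumerate}[(a)]
\item For every channel in Corollary~\ref{cor:fin}, a rate $(1-o(1))\log\log P$ is achievable as $P\to\infty$.
\item For every regular channel whose two tails are centred at zero with radii $\eps\exp(-2^m)$, the achievable rates are unbounded in $P$.
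\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~A.
\end{proof}

The channels in part (b) have bounded $C^*$ by Corollary~\ref{cor:sat}.

\section{The Code Structure}
A \emph{schedule} of width $w>0$ is a list of distinct slots $s_1,\dots,s_J\in\{1,\dots,n\}$, not necessarily in time order. Each entry has a \emph{reading slot} $t_j\in\{s_j,s_j+k\}$ and a \emph{floor} $\alpha_j\ge0$ with $\eps^{-1}e^{\alpha_j+w}\le\sqrt P$. For all $l\ne j$ we require:
\begin{enumerate}[(S1)]
\item $\alpha_l+w-\alpha_j\le1+\phi_{t_j-s_l}$;
\item if $0\le t_j-s_l\le k$, then $l<j$.
\end{enumerate}
The symbol in slot $s_j$ is taken from the alphabet
\begin{equation}\label{eq:alph}
\big\{\eps^{-1}e^{\alpha_j+\eps\nu}:\ \nu=0,1,\dots,\lfloor w/\eps\rfloor\big\},
\end{equation}
and the remaining slots carry zeros. Condition (S1) keeps the unknown part of the interference small. Condition (S2) makes the known part triangular. The decoder searches for a codeword that can produce $y_{t_1},\dots,y_{t_J}$ under some admissible array and some noise with $\sum_j|z_{t_j}|\le J$.

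\begin{lem}\label{lem:code}
For every schedule there is a codebook $\mathcal C$ over the alphabets \eqref{eq:alph} with
\[
\log|\mathcal C|\ge J\log(w/\eps)-O(J)
\]
that is decoded correctly, for every admissible array, whenever $\sum_j|z_{t_j}|\le J$. This remains true if $\eps$ is replaced by any $\eps'\in[\eps,1]$ in the schedule, the alphabets and the bound.
\end{lem}
\begin{proof}
See Appendix~B.
\end{proof}

The reading slots are distinct by (S2), and $\E|z_t|<1$. The error probability therefore vanishes as $J\to\infty$. A periodic schedule that fills a fraction $\varrho$ of the slots gives
\begin{equation}\label{eq:rate}
C_{\rm adv}\ge\varrho\log(w/\eps)-O(1).
\end{equation}
We use three schedules. Note that by (R2),
\begin{equation}\label{eq:super}
\phi^\pm(m')\ge\nu\,\phi^\pm(m)\qquad\text{whenever }m'\ge\nu m\text{ and }\nu\ge1.
\end{equation}
Note also that reversing time maps tap $i$ to tap $k-i$. This exchanges $\phi^-$ and $\phi^+$ and preserves $C_{\rm adv}$, $C_{\rm iid}$ and $\Gamma$.

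\subsection{The flat schedule}
For $P\ge e^2$, take $s_j=t_j=j$, $\alpha_j=0$, $w=1$ and $\eps'=\max\{\eps,e/\sqrt P\}$. This gives
\[
C_{\rm adv}\ge\min\{\tfrac12\log(1+P),\lambda\}-O(1),
\]
a bound that is trivial for $P<e^2$.

Let $m$ attain the maximum in \eqref{eq:G} and put $S=S_m$. If $S\le1$, then $G\le\lambda+\log2$ and we are done. Assume $S>1$. Then $M>0$, so the power condition on a floor reads $\alpha_j+w\le M$. It suffices to achieve $\frac1m\log(S/\eps)-O(1)$. We take $w=S/2$.

\subsection{The sawtooth schedule}
Suppose $S=\min\{\phi^-(m),g(V^+)\}$. Choose $T\ge1$ with $TV^+=\min\{\phi^+(T),M\}$. Put $\rho=\log((e+V^+)/\eps)\ge1$ and $\tau=\lceil T\rho\rceil$. Then
\begin{equation}\label{eq:height}
\tau w\le T\rho\,g(V^+)=\min\{\phi^+(T),M\}.
\end{equation}
A period has length $\tau m+k+T$. Its slots $m,2m,\dots,\tau m$ have floors $0,w,\dots,(\tau-1)w$. We list the slots in time order and take $t_j=s_j$.

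The power condition follows from \eqref{eq:height}, and (S2) is clear. For (S1) there are three cases.
\begin{itemize}
\item If $l=j+\nu$ with $\nu\ge1$, then $t_j-s_l\le-\nu m$ and $\alpha_l+w-\alpha_j\le2\nu w\le\nu\phi^-(m)$. Apply \eqref{eq:super}.
\item If $l<j$ lies in the same period, then $\alpha_l+w\le\alpha_j$.
\item If $l$ lies in an earlier period, then $t_j-s_l\ge k+T$. Apply \eqref{eq:height}.
\end{itemize}
Here $\varrho\ge\frac1m-\frac{k+T}{\tau}\ge\frac1m-\frac{k+1}{\rho}$, and $0\le\log(S/\eps)\le\rho$. So \eqref{eq:rate} gives the desired rate. The case $S=\min\{\phi^+(m),g(V^-)\}$ follows by time reversal.

\subsection{The triangular schedule}
Suppose $S=\min\{\phi^-(m),\phi^+(m),Z\}$. Put $\rho=\log((e+M)/\eps)$. Take $\tau=\lceil\rho\rceil$ if $k\ge1$, and $\tau=1$ if $k=0$. In both cases $\tau w\le M$.

A period has length $2\tau m+k$. Its slots $m,2m,\dots,2\tau m$ have floors
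\[
0,\,w,\,\dots,\,(\tau-1)w,\ (\tau-1)w,\,\dots,\,w,\,0.
\]
The first $\tau$ symbols are \emph{rising} and are read at $t_j=s_j$. The others are \emph{falling} and are read at $t_j=s_j+k$. We list all rising symbols in time order, followed by all falling symbols in reverse time order.

Let $j$ be rising, and let $l$ be $\nu\ge1$ symbols away from it in time. Then $\alpha_l+w-\alpha_j\le2\nu w\le\nu\phi^\pm(m)$. If $l$ is later in time, then $t_j-s_l\le-\nu m$. If $l$ is in an earlier period, then $t_j-s_l\ge k+\nu m$. In these two cases (S1) follows from \eqref{eq:super} and (S2) is vacuous. Otherwise $l$ is an earlier symbol of the same ramp, so $l<j$ and $\alpha_l+w\le\alpha_j$. The falling symbols are symmetric.

Since $\varrho\ge\frac1m-\frac{k}{2\tau}$ and $0\le\log(S/\eps)\le\rho$, the bound \eqref{eq:rate} again gives the desired rate. This proves the lower bound in Theorem~\ref{thm:main}.

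\section{Converse Analysis}
Let $\bar c_i=c_i$ on the core and $\bar c_i=0$ elsewhere. The constant array $h_{t,i}=\bar c_i$ is admissible, and it gives $C_{\rm iid}\le\frac12\log(1+P)+O(1)$. Put
\begin{equation}
R:=G+\log(100K).
\end{equation}
By Fano's inequality, it remains to find an admissible law with i.i.d.\ rows such that
\begin{equation}\label{eq:goal}
I(\ul x;\ul y)\le nR+O(n)
\end{equation}
for all large $n$ and all input distributions with $\sum_t\E[x_t^2]\le nP$.

Define
\begin{equation}\label{eq:u}
u_0:=0,\qquad u_m:=u_{-m}:=\eps e^{Rm}\quad(m\ge1).
\end{equation}
Since $G\ge\lambda$, we have $u_1\ge100$ and $u_{m+1}=e^Ru_m\ge100u_m$ for $m\ge1$.

The idea is to multiply a tap at distance $m$ by $e^{-u_m\xi}$, where $\xi$ is uniform on $[1,2]$. When this tap dominates the noise, the logarithm of the noise amplitude is blurred over a range $u_m$. Meanwhile, the tap at distance $m+1$ prevents that logarithm from dropping by more than $2u_{m+1}$ in one slot. So the noise amplitude conveys about $\log(u_{m+1}/u_m)=R$ nats per slot, whichever tap dominates.

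\subsection{The tap law}
The construction can be continued only while the intervals have room for it. The next lemma describes what happens at the distance $d$ where it stops.

\begin{lem}\label{lem:cases}
There is an integer $d\ge1$ such that $K(m+\phi^\pm(m))\le u_m/2$ for $1\le m<d$ and both signs, and such that, possibly after reversing time, one of the following holds with $W:=Ru_d$.
\begin{enumerate}[(I)]
\item $M\le u_d$.
\item $k\ge1$ and $M\le Ru_d$.
\item $K(d+\phi^+(d))\le u_d/2$, and $K(d+j+\phi^+(d+j))\le jW/2$ for $1\le j\le M/W$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~C.
\end{proof}

Fix one case that holds. In cases (I) and (II), let $\mathcal I=\{1-d,\dots,d-1\}$ and $D=0$. In case (III), let $\mathcal I=\{1-d,\dots,d\}$ and $D=\lfloor M/W\rfloor$. Define $\omega_l(\xi)\ge0$ by
\begin{equation}\label{eq:omega}
\omega_l(\xi)^2:=\sum_{\substack{m\in\mathcal I,\ 0\le i\le k,\ 0\le j\le D\\ m+i+j=l}}e^{-2u_m\xi-2Wj}.
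\end{equation}
The taps are
\begin{equation}\label{eq:law}
h_{t,l}:=\bar c_l+\kappa\,\eps\,\omega_l(\xi_t)\,\eta_{t,l},\qquad\kappa:=\frac{1}{K\sqrt{2(k+1)}}.
\end{equation}
All the $\xi_t$ and $\eta_{t,l}$ are independent. Each $\xi_t$ is uniform on $[1,2]$, and each $\eta_{t,l}$ is uniform on $[-1,1]$. The exceptional taps of (R4) are treated differently: $\eta_{t,l}$ is uniform on $[0,1]$ if $c_l\ge0$, and on $[-1,0]$ otherwise.

Let $\nu_t:=y_t-\sum_{i=0}^kc_ix_{t-i}$ be the total noise. Its size is described by
\begin{equation}\label{eq:levels}
a_t:=\frac12\log\Big(1+\eps^2\sum_{j=0}^De^{-2Wj}x_{t-j}^2\Big),\quad
A_t:=\max_{0\le i\le k}a_{t-i},\quad
B_t:=\max_{m\in\mathcal I}\big(A_{t-m}-u_m\xi_t\big).
\end{equation}
Let $m_t$ be the smallest maximizer in the definition of $B_t$. We call the integer $b_t:=\lceil B_t\rceil\ge0$ the \emph{noise level}.

\begin{lem}\label{lem:noise}
The array \eqref{eq:law} is admissible. Given $\ul x$ and $\xi_t$, the differential entropy of $\nu_t$ is at least $b_t-O(1)$. Moreover, $\E[\nu_t^2e^{-2b_t}\mid\ul x]=O(1)$.
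\end{lem}
\begin{proof}
See Appendix~D.
\end{proof}

Let $\mathcal T=\{1-d,\dots,n+k+d+D+1\}$ and $N=|\mathcal T|$, so that $N/n\to1$. At both ends of $\mathcal T$ and outside it, $b_t=m_t=0$ and $y_t=z_t$. From now on, sums over slots and underlined sequences are restricted to $\mathcal T$. We reveal $\ul m$ and $\ul b$ to the receiver:
\begin{equation}\label{eq:split}
I(\ul x;\ul y)\le I(\ul x;\ul m,\ul b)+I(\ul x;\ul y\mid\ul m,\ul b).
\end{equation}

\subsection{The shape of the noise level}
For $\theta\ge0$, an \emph{island at height $\theta$} is a maximal run of consecutive slots with $b_t>\theta$. Its \emph{summit} is its leftmost slot at which $b_t$ is largest. The heights at which a given slot $t$ is a summit form an interval $[b_t-\pi_t,b_t)$, where $0\le\pi_t\le b_t$. Every island has two boundary edges. Integrating the number of islands over $\theta$ therefore gives
\begin{equation}\label{eq:tv}
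\sum_t|b_{t+1}-b_t|=2\sum_t\pi_t.
\end{equation}

\begin{lem}\label{lem:shape}
The following statements hold.
\begin{enumerate}[(a)]
\item $t-m_t$ is nondecreasing in $t$.
\item If $m_t\pm1\in\mathcal I$, then $b_t-b_{t\pm1}\le2u_{m_t\pm1}+1$. If $m_t\ne0$, then $b_{t-\operatorname{sgn}m_t}>b_t$.
\item If $m_t=d$, then $b_t-b_{t+1}\le(R+2)u_d+\chi_t$, where $\chi_t:=\frac1P\sum_{i=0}^kx_{t-d-D-i}^2$.
\item If $k\ge1$ and $\pi_t>0$, then $b_{t+1}=b_t=\lceil a_t\rceil$.
\item $\sum_t\E[\chi_t]=O(N)$ and $\sum_t\E[(b_t-M)^+]=O(N)$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~E.
\end{proof}

\subsection{The information that remains once the noise level is known}
Put $U^\pm=\lceil2u_1\rceil$ if $\pm1\in\mathcal I$, and $U^\pm=\infty$ otherwise. The following quantities are functions of $\ul b$:
\begin{equation}
\hat a_s:=\min\{b_s,\dots,b_{s+k},\ b_{s-1}+U^-,\ b_{s+k+1}+U^+\},\quad
\hat A_t:=\max_{0\le i\le k}\hat a_{t-i},\quad f_t:=b_t-\hat A_t.
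\end{equation}
By \eqref{eq:levels}, $\hat a_s$ is an integer that is at least $a_s$. Hence $|x_s|\le e^{\lambda+\hat a_s}$. The definitions also give $\hat A_t\le b_t$ and $\hat A_t\le b_{t\pm1}+U^\pm$, that is,
\begin{equation}\label{eq:f}
f_t\ge0,\qquad b_t-b_{t\pm1}\le f_t+U^\pm.
\end{equation}

The next proposition says that slot $t$ adds at most about $(\lambda-f_t)^+$ nats. When $k\ge1$, every summit causes a further loss.

\begin{proposition}\label{prop:fine}
We have
\begin{equation}
I(\ul x;\ul y\mid\ul m,\ul b)\le\E\Big[\sum_t(\lambda-f_t)^+-1\{k\ge1\}\sum_t\min\{\lambda,\pi_t\}\Big]+O(N).
\end{equation}
\end{proposition}
\begin{proof}
Call an island at height $\theta$ \emph{low} if $b_t\le\theta+\lambda$ throughout it. Let $\mathcal L_\theta$ be the union of the low islands at height $\theta$. Define
\[
p_t:=\int_0^\infty1\{t\in\mathcal L_\theta,\ \hat a_t>\theta\}\,\mathrm d\theta,\qquad
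p'_t:=\int_0^\infty1\{t\in\mathcal L_\theta,\ \hat A_t>\theta\}\,\mathrm d\theta,
\]
and $q_t:=(\lambda-f_t)^+-p'_t$. The second integrand vanishes unless $b_t-\lambda\le\theta<b_t-f_t$, so $q_t\ge0$.

Let $0\le t-s\le k$. If $\theta<\hat a_s$, then $s$ and $t$ lie in the same island at height $\theta$. Hence $p'_t-p_s\le\hat A_t-\hat a_s$, and so
\begin{equation}\label{eq:dual}
\lambda+\hat a_s-p_s\le\lambda+\hat A_t-p'_t\le b_t+q_t.
\end{equation}

Round $x_s$ toward zero to a multiple $\hat x_s$ of $e^{\lambda+\hat a_s-p_s}$. Given $\ul b$, the result takes at most $3e^{p_s}$ values. By \eqref{eq:dual},
\[
y_t-\sum_{i=0}^kc_i\hat x_{t-i}=\nu_t+O(e^{b_t+q_t}).
\]
After division by $e^{b_t+q_t}$, this has second moment $O(1)$ by Lemma~\ref{lem:noise}. The Gaussian maximum entropy bound \cite{CT} now gives
\[
h(\ul y\mid\ul m,\ul b)\le H(\ul{\hat x}\mid\ul m,\ul b)+\sum_th(y_t\mid\ul{\hat x},\ul m,\ul b)\le\sum_t\E[p_t+q_t+b_t]+O(N).
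\]
On the other hand, $(\ul m,\ul b)$ is a function of $(\ul x,\ul\xi)$, and the $\nu_t$ are independent given $(\ul x,\ul\xi)$. By Lemma~\ref{lem:noise},
\[
h(\ul y\mid\ul x,\ul m,\ul b)\ge h(\ul y\mid\ul x,\ul\xi)\ge\sum_t\E[b_t]-O(N).
\]
Subtracting,
\[
I(\ul x;\ul y\mid\ul m,\ul b)\le\sum_t\E\big[(\lambda-f_t)^+-(p'_t-p_t)\big]+O(N).
\]
Since $p'_t\ge p_t$, this proves the claim for $k=0$.

Let $k\ge1$ and consider a low island at height $\theta$. By Lemma~\ref{lem:shape}(d), its summit $t$ has $\hat a_t\ge\lceil a_t\rceil=b_t>\theta$. Let $s$ be the last slot of the island with $\hat a_s>\theta$. Then $s+1$ belongs to the island, because $b_{s+1}\ge\hat a_s$. Moreover, $\hat A_{s+1}>\theta\ge\hat a_{s+1}$. So every low island contributes at least one to the integrand of $\sum_t(p'_t-p_t)$. The island with summit $t$ is low exactly when $\theta\ge b_t-\lambda$. It follows that $\sum_t(p'_t-p_t)\ge\sum_t\min\{\lambda,\pi_t\}$.
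\end{proof}

\subsection{The information carried by the noise level}
Given $\ul x$, the pairs $(m_t,b_t)$ are independent. For $m\ne0$, the event $\{m_t=m,\ b_t=b\}$ confines $\xi_t$ to an interval of length $1/u_m$. Hence
\begin{equation}\label{eq:cond}
H(\ul m,\ul b\mid\ul x)\ge\sum_t\E\big[1\{m_t\ne0\}\log u_{m_t}\big].
\end{equation}
By Lemma~\ref{lem:shape}(a), the $N-1$ increments of $t-m_t$ are nonnegative integers with sum $N-1$. Thus $H(\ul m)\le N\log4$.

To bound $H(\ul b\mid\ul m)$, we describe $\ul b$ one edge $\{t,t+1\}$ at a time. We first state whether the edge is flat, rising or falling. For an edge that is not flat, let $t$ denote its higher end and let $\Delta\ge1$ be the difference of the two levels. We use one bit to specify the scale
\begin{equation}
w:=\begin{cases}4u_1&\text{if }m_t=0\text{ or }f_t<\lambda\\ 4u_{\min\{|m_t|+1,\,d\}}&\text{otherwise,}\end{cases}
\end{equation}
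and we assign to $\Delta$ the weight $e^{-\Delta/w}/w$. These weights sum to at most one over $\Delta\ge1$. The nonnegativity of relative entropy gives
\begin{equation}\label{eq:Hb}
H(\ul b\mid\ul m)\le\E\Big[\sum_{\text{non-flat edges}}\Big(\log w+\frac\Delta w\Big)\Big]+N\log6.
\end{equation}

Define the \emph{cost} of a non-flat edge with higher end $t$ by
\begin{equation}
\mathrm{cost}:=\log w+\frac\Delta w-1\{m_t\ne0\}\big(\log u_{m_t}+\min\{\lambda,f_t\}\big).
\end{equation}
By Lemma~\ref{lem:shape}(b), a slot with $m_t\ne0$ can be the higher end only of the edge $\{t,t+\operatorname{sgn}m_t\}$. So no subtracted term is used twice. Since $(\lambda-f_t)^+=\lambda-\min\{\lambda,f_t\}$, we can combine \eqref{eq:split}, \eqref{eq:cond}, \eqref{eq:Hb} and Proposition~\ref{prop:fine} into
\begin{equation}\label{eq:sum}
I(\ul x;\ul y)\le N\lambda+\E\Big[\sum_{\text{non-flat edges}}\mathrm{cost}-1\{k\ge1\}\sum_t\min\{\lambda,\pi_t\}\Big]+O(N).
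\end{equation}

We claim that
\begin{equation}\label{eq:cost}
\mathrm{cost}\le R-\lambda+O(1)+\begin{cases}\Delta/(4u_d)&m_t\ne d\\ \chi_t-\Delta/(4u_d)&m_t=d.\end{cases}
\end{equation}
Recall that $\log u_1=R-\lambda$. There are four cases.
\begin{enumerate}
\item Let $m_t=0$. The cost is $R-\lambda+\log4+\Delta/(4u_1)$. Either $d=1$, or $\Delta\le2u_1+1$ by Lemma~\ref{lem:shape}(b).
\item Let $m_t\ne0$ and $f_t<\lambda$. Since $\operatorname{sgn}m_t\in\mathcal I$, \eqref{eq:f} gives $\Delta\le f_t+3u_1$, and hence $f_t\ge\Delta/(2u_1)-2$. The cost is at most $R-\lambda-\Delta/(4u_1)+O(1)$, which implies both lines of \eqref{eq:cost}.
\item Let $0<|m_t|<d$ and $f_t\ge\lambda$. The cost is $R-\lambda+\log4+\Delta/(4u_{|m_t|+1})$. Either $|m_t|+1=d$, or $\Delta\le2u_{|m_t|+1}+1$ by Lemma~\ref{lem:shape}(b).
\item Let $m_t=d$ and $f_t\ge\lambda$. The cost is $\log4-\lambda+\Delta/(4u_d)$. By Lemma~\ref{lem:shape}(c), $\Delta/(2u_d)\le R+1+\chi_t$.
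\end{enumerate}

A flat edge has no cost, so it saves $R-\lambda\ge0$. If $k\ge1$, every slot with $\pi_t>0$ is followed by a flat edge, by Lemma~\ref{lem:shape}(d). Also, $R-\lambda+\min\{\lambda,\pi_t\}\ge\min\{R,\pi_t\}$. By \eqref{eq:sum}, \eqref{eq:cost} and Lemma~\ref{lem:shape}(e), we obtain $I(\ul x;\ul y)\le NR+\E[\Psi]+O(N)$, where
\begin{equation}
\Psi:=\sum_t\frac{|b_{t+1}-b_t|}{4u_d}-\sum_{t:\,m_t=d}\frac{(b_t-b_{t+1})^+}{2u_d}-1\{k\ge1\}\sum_t\min\{R,\pi_t\}.
\end{equation}

It remains to show that $\E[\Psi]\le O(N)$. By \eqref{eq:tv} and $\pi_t\le b_t$, the first sum in $\Psi$ is at most
\[
\sum_t\frac{\min\{\pi_t,M\}}{u_d}+\sum_t(b_t-M)^+.
\]
The last sum has expectation $O(N)$ by Lemma~\ref{lem:shape}(e). In case (I), $\min\{\pi_t,M\}/u_d\le1$. In case (II), $\min\{\pi_t,M\}/u_d\le\min\{R,\pi_t\}$, which the third sum in $\Psi$ cancels.

In case (III), we use the fact that $\ul b$ starts and ends at zero. The first sum in $\Psi$ therefore equals $\sum_t(b_t-b_{t+1})^+/(2u_d)$. Its terms with $m_t=d$ are cancelled by the second sum. For every other term, $m_t+1\in\mathcal I$, so $b_t-b_{t+1}\le2u_d+1$ by Lemma~\ref{lem:shape}(b).

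This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:main}.

\section{Summary and concluding remarks}
We determined the capacity of regular Gaussian ISI channels with interval uncertainty to within a constant at all powers. Within this class, the saturation question of \cite{Mok} has a complete answer. A finite-memory channel never saturates, but unreliable taps on both sides of the core divide its pre-loglog by an integer. Two infinite tails force saturation even when they are doubly exponentially small. Letting the taps depend on the codeword and the noise costs at most a constant beyond the worst memoryless law.

We have not optimized the constant $\Delta_{k,K}$, and it should not be expected to be numerically small. Definition~\ref{def:reg} also leaves out cores that contain an exactly known tap, and tails in which a zero radius is followed by a positive one. The converse uses the presence of every intermediate tap, so these channels need a different argument.

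\section*{Appendix~A; Proof of Proposition~\ref{prop:unif}}
We adapt the ramps of \cite{KL}. Fix $\delta\in(0,1/6)$ and a tap $i$ with $r_i>0$. Transmit blocks
\[
x_j=\Lambda e^{js+\theta_j},\qquad1\le j\le\tau,\quad\theta_j\in[0,w],
\]
each followed by $T$ zeros. Suppose the parameters satisfy two conditions for every $j$. First, $r_ix_j\ge4/\delta^2$. Second, all other symbols together contribute at most $\delta r_ix_j/4$ in absolute value to $y_{j+i}$.

With probability at least $1-2\delta$, both $|h_{j+i,i}|\ge\delta r_i$ and $|z_{j+i}|\le1/\delta$ hold. These events are independent across symbols and do not depend on the input. On such an event,
\[
\delta r_ix_j/2\le|y_{j+i}|\le(|c_i|+2r_i)x_j.
\]
This locates $\theta_j$ in an interval of length $L=\log\frac{2(|c_i|+2r_i)}{\delta r_i}$. Restrict $\theta_j$ to a grid of spacing $2L$, which has $Q\ge w/(2L)$ points. A greedy code of length $J$ over this grid, with Hamming distance greater than $6\delta J$, has at least $Q^{(1-6\delta)J}2^{-J}$ words. It corrects $3\delta J$ errors, so its error probability vanishes. Hence the rate
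\begin{equation}\label{eq:unifrate}
\frac{\tau}{\tau+T}\Big((1-6\delta)\log\frac{w}{2L}-\log2\Big)
\end{equation}
is achievable.

For part (a), take $i=-\ell^-$, $T=\ell^-+k+\ell^+$, $\Lambda=1$, $w=(\log P)/(8\tau)$ and $s=2w$. Then $x_j^2\le P$. Only earlier symbols of the same block interfere, and each of them is at most $e^{-w}x_j$. Both conditions hold for large $P$. Divide \eqref{eq:unifrate} by $\log\log P$, and let $P\to\infty$, then $\tau\to\infty$ and $\delta\to0$.

For part (b), take $i=-m$ with $m\ge2$, and let $s=\frac34\,2^m$, $w=\frac18\,2^m$ and $T=\tau$. For $l\ge1$, convexity of $2^l$ gives
\[
2^m-2^l+(l-m)s\le-2w|l-m|.
\]
For $l\le0$ the same bound holds without the term $2^l$. So a symbol of the same block that arrives through tap $-l\ne-m$ contributes at most a channel-dependent constant times $r_{-m}x_je^{w-2w|l-m|}$. For large $m$, these contributions total at most $\delta r_{-m}x_j/8$.

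Symbols of other blocks are at most $e^{\tau s+w}x_j$, and they arrive through tail taps at distance at least $\tau-m-k$. These taps are doubly exponentially small in $\tau$, so the second condition holds for large $\tau$. The first condition and the power constraint hold once $\Lambda$, and then $P$, are large enough. Here $L=\log(4/\delta)$ does not depend on $m$, so \eqref{eq:unifrate} tends to infinity with $m$.

\section*{Appendix~B; Proof of Lemma~\ref{lem:code}}
Write $X_j=x_{s_j}$ and $L_j=e^{\alpha_j}/\eps$, so that $X_j\ge L_j\ge1/\eps$. By (S1), $X_l\le L_je^{1+\phi_{t_j-s_l}}$ for $l\ne j$. Tail taps satisfy $|h_{t,i}|\le2r_i$. Therefore (R1) and (R3) give
\begin{equation}\label{eq:read}
y_{t_j}=h_jX_j+F_j+O(\eps L_j)+z_{t_j},\qquad F_j:=\sum_{l\ne j}\bar c_{t_j-s_l}X_l.
\end{equation}
Here $\bar c$ is the restriction of $c$ to the core and $h_j=h_{t_j,t_j-s_j}$. The tap $h_j$ has index $0$ or $k$, so $1/K\le|h_j|\le2K$. We have $F_j=O(L_j)$, and by (S2), $F_j$ depends only on $X_1,\dots,X_{j-1}$.

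Call two words $\ul X$ and $\ul X'$ \emph{confusable} if they can produce the same $y_{t_1},\dots,y_{t_J}$ under admissible arrays and noises $\ul z,\ul z'$ with $\sum_j|z_{t_j}|\le J$ and $\sum_j|z'_{t_j}|\le J$. For such a pair, put $\zeta_j=1+\lfloor|z_{t_j}-z'_{t_j}|\rfloor$. These are positive integers with sum at most $3J$, so there are at most $8^J$ possible sequences $\ul\zeta$. By \eqref{eq:read},
\begin{equation}\label{eq:conf}
h'_jX'_j=h_jX_j+F_j-F'_j+O(\eps\zeta_jL_j).
\end{equation}

Fix $\ul X$, $\ul\zeta$ and $X'_1,\dots,X'_{j-1}$. We count the possible values of $X'_j$. Since $L_j\le\min\{X_j,X'_j\}$, \eqref{eq:conf} shows that
\begin{equation}\label{eq:ratio}
X'_j/X_j=O(\zeta_j),\qquad X_j/X'_j=O(\zeta_j).
\end{equation}
Let $c=c_{t_j-s_j}$ and $v=X_j+(F_j-F'_j)/c$. The number $v$ is fixed. Both $h_j$ and $h'_j$ are within $K\eps$ of $c$. Hence \eqref{eq:conf} and \eqref{eq:ratio} give
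\[
|X'_j-v|\le K'\eps\zeta_jX'_j,
\]
with $K'$ depending only on $k$ and $K$.

If $K'\eps\zeta_j\le1/2$, this confines $\log X'_j$ to an interval of length $O(\eps\zeta_j)$. Otherwise $1/\eps=O(\zeta_j)$, and \eqref{eq:ratio} confines $\log X'_j$ to an interval of length $O(\zeta_j)=O(\eps\zeta_j^2)$. The alphabet has logarithmic spacing $\eps$, so in both cases $X'_j$ has $O(\zeta_j^2)$ possible values.

The arithmetic--geometric mean inequality gives $\prod_j\zeta_j^2\le9^J$. Thus each word is confusable with at most $e^{O(J)}$ words. There are at least $(w/\eps)^J$ words in all. Gilbert's greedy selection \cite{Gil} yields a codebook of the stated size in which no two distinct words are confusable.

The argument used no lower bound on the radii. It therefore applies with any $\eps'\in[\eps,1]$ in place of $\eps$.

\section*{Appendix~C; Proof of Lemma~\ref{lem:cases}}
For $m\ge1$, put $\hat u_m=\eps e^{Gm}$. By \eqref{eq:G} and \eqref{eq:u},
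\begin{equation}\label{eq:uhat}
\hat u_m\ge1+S_m,\qquad u_m=(100K)^m\hat u_m\ge100Km^2\hat u_m.
\end{equation}
Consequently, for either sign,
\begin{equation}\label{eq:room}
\phi^\pm(m)\le\hat u_m\ \implies\ K(m+\phi^\pm(m))\le u_m/2.
\end{equation}
Let $d$ be the least $m\ge1$ such that $u_m\ge M$ or $\max\{\phi^-(m),\phi^+(m)\}>\hat u_m$. The first assertion of the lemma follows from \eqref{eq:room}.

We next show that
\begin{equation}\label{eq:invert}
g(v)\le\hat u_d\ \implies\ v\le2dR\,\hat u_d.
\end{equation}
Put $\rho=\log((e+v)/\eps)$, so that $v\le\rho\hat u_d$. Then
\[
\rho\le\log\big((e+\rho)\hat u_d/\eps\big)\le1+\rho/2+Gd.
\]
Hence $\rho\le2dR$, which proves \eqref{eq:invert}.

Assume that (I) fails. After reversing time if necessary, $\phi^-(d)>\hat u_d>S_d$.

If also $\phi^+(d)>\hat u_d$, the first term of \eqref{eq:S} forces $Z\le S_d<\hat u_d$. Since $M>u_d$, we must have $k\ge1$ and $Z=g(M)$. By \eqref{eq:invert} and \eqref{eq:uhat}, $M\le2dR\hat u_d\le Ru_d$. This is (II).

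If $\phi^+(d)\le\hat u_d$, then \eqref{eq:room} gives the first half of (III). The second term of \eqref{eq:S} forces $g(V^+)\le S_d<\hat u_d$, so $V^+\le2dR\hat u_d$. For $1\le j\le M/W$,
\[
\min\{\phi^+(d+j),M\}\le(d+j)V^+\le4d^2R\hat u_d\,j\le\frac{jW}{25K}<M.
\]
Thus $\phi^+(d+j)\le jW/(25K)$. Also $d+j\le2dj\le jW/(25K)$. These two bounds give the second half of (III).

\section*{Appendix~D; Proof of Lemma~\ref{lem:noise}}
\emph{Admissibility.} The sum of $e^{-u_m-Wj}$ over all $m\in\mathcal I$, $0\le i\le k$ and $0\le j\le D$ is at most $2(k+1)$. If the sum \eqref{eq:omega} is empty, then $l$ is a tail index and $h_{t,l}=0$ is admissible. Otherwise, let $E_l$ be the least value of $u_m+Wj$ among its terms. Then
\[
\omega_l(\xi)^2\le2(k+1)e^{-E_l},\qquad\kappa\eps\,\omega_l(\xi)\le\frac{\eps}{K}e^{-E_l/2}.
\]
On the core, this is at most $r_l$ by (R1). For a tail tap at distance $\mu$, it suffices by (R4) to show that $E_l/2\ge K(\mu+\phi_l)$. This also covers an exceptional tap, whose interval contains $[0,r_l]$ if $c_l\ge0$ and $[-r_l,0]$ otherwise.
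\begin{itemize}
\item If $l=-\mu$, every term has $m\le-\mu$. So $\mu<d$ and $E_l\ge u_\mu$.
\item If $l=k+\mu$ with $\mu\in\mathcal I$, every term has $m\ge\mu$ or $j\ge1$. Since $W\ge u_d$, we get $E_l\ge u_\mu$.
\item If $l=k+\mu$ with $\mu\notin\mathcal I$, we are in case (III), and every term has $1\le\mu-d\le j\le D$. So $E_l\ge(\mu-d)W$.
\end{itemize}
In each case, Lemma~\ref{lem:cases} gives the required inequality.

\emph{Entropy.} We have $\nu_t=z_t+\kappa\eps\sum_l\omega_l(\xi_t)\eta_{t,l}x_{t-l}$. Put
\begin{equation}\label{eq:sigma}
\sigma_t^2:=1+\eps^2\sum_l\omega_l(\xi_t)^2x_{t-l}^2=1+\sum_{m\in\mathcal I}\sum_{i=0}^ke^{-2u_m\xi_t}\big(e^{2a_{t-m-i}}-1\big).
\end{equation}
Keeping only the term that attains $B_t$ shows that $\sigma_t\ge e^{B_t}$. Given $\ul x$ and $\xi_t$, the summands of $\nu_t$ are independent. As in \cite{Mok,KL}, we apply the entropy power inequality \cite{CT}. It bounds the entropy of $\nu_t$ from below by $\log\sigma_t-O(1)\ge b_t-O(1)$.

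\emph{Second moment.} At most $K$ of the variables $\eta_{t,l}$ have nonzero mean, so $\E[\nu_t^2\mid\ul x,\xi_t]=O(\sigma_t^2)$. Fix $\ul x$, and regard $B_t$ and $m_t$ as functions of $\xi=\xi_t$. By \eqref{eq:sigma},
\[
\sigma_t^2e^{-2B_t}\le1+(k+1)\sum_{m\in\mathcal I}e^{-2\gamma_m(\xi)},\qquad\gamma_m(\xi):=B_t-A_{t-m}+u_m\xi.
\]
Each $\gamma_m$ is nonnegative and convex, and its derivative is $u_m-u_{m_t}$ almost everywhere. If $m\ne0$ and $|m_t|\ne|m|$, then $|\gamma'_m|\ge u_m/2$. A convex function has at most two monotone pieces, so $\int_1^2e^{-2\gamma_m}|\gamma'_m|\,\mathrm d\xi\le1$. For $m\ne0$, it follows that
\[
\int_1^2e^{-2\gamma_m(\xi)}\,\mathrm d\xi\le\Pr\big(|m_t|=|m|\ \big|\ \ul x\big)+\frac{2}{u_m}.
\]
The sum of the right side over $m\ne0$ is at most $3$, and the term $m=0$ contributes at most $1$. Hence $\E[\nu_t^2e^{-2b_t}\mid\ul x]=O(1)$.

\section*{Appendix~E; Proof of Lemma~\ref{lem:shape}}
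(a) This is the usual exchange argument for convex costs. By the geometric growth in \eqref{eq:u}, every integer $l$ satisfies
\begin{equation}\label{eq:monge}
\xi_t(u_{l+1}-u_l)<\xi_{t+1}(u_{l+2}-u_{l+1}).
\end{equation}
Suppose that $j:=m_{t+1}-1>m:=m_t$. Then $j$ and $m+1$ belong to $\mathcal I$. Optimality at $t$ and at $t+1$ gives
\[
A_{t-m}-u_m\xi_t\ge A_{t-j}-u_j\xi_t,\qquad A_{t-j}-u_{j+1}\xi_{t+1}\ge A_{t-m}-u_{m+1}\xi_{t+1}.
\]
Adding these gives $\xi_t(u_j-u_m)\ge\xi_{t+1}(u_{j+1}-u_{m+1})$. This contradicts the sum of \eqref{eq:monge} over $m\le l<j$.

(b) If $m_t\pm1\in\mathcal I$, then $B_{t\pm1}\ge A_{t-m_t}-2u_{m_t\pm1}$, while $B_t\le A_{t-m_t}-u_{m_t}$. Hence
\[
B_t-B_{t\pm1}\le2u_{m_t\pm1}-u_{m_t},
\]
which proves the first claim. If $m_t\ne0$, the index $m_t-\operatorname{sgn}m_t$ lies in $\mathcal I$. For that index the right side is at most $-1$, which proves the second claim.

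(c) We are in case (III), so $W(D+1)\ge M$ and $\eps^2e^{-2W(D+1)}\le1/P$. By \eqref{eq:levels},
\[
e^{2a_s}\le e^{2W}\Big(e^{2a_{s+1}}+\eps^2e^{-2W(D+1)}x_{s-D}^2\Big)\le e^{2W+2a_{s+1}}\big(1+x_{s-D}^2/P\big).
\]
Thus $a_s-a_{s+1}\le W+x_{s-D}^2/P$, and so $A_{t-d}-A_{t+1-d}\le W+\chi_t$. Now use $B_t\le A_{t-d}-u_d$, $B_{t+1}\ge A_{t+1-d}-2u_d$ and $W=Ru_d$.

(d) A summit satisfies $b_{t-1}<b_t$ and $b_{t+1}\le b_t$. By (b), $m_t=0$, so $B_t=a_s$ for some $s\in[t-k,t]$. If $s<t$, then $B_{t-1}\ge A_{t-1}\ge a_s$, contradicting $b_{t-1}<b_t$. Hence $B_t=a_t$. Since $k\ge1$, we also have $B_{t+1}\ge A_{t+1}\ge a_t$.

(e) The first claim follows from the power constraint. For the second, \eqref{eq:sigma} gives
\[
\sum_t\E[e^{2B_t}]\le\sum_t\E[\sigma_t^2]\le N+2(k+1)\eps^2nP=O(Ne^{2M}),
\]
and $(b_t-M)^+\le1+e^{2(B_t-M)}$.

\end{document}
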